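\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\Sp}{\Sigma_{\perp}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Sparse PCA with Oracle Property at the Exact Signal Threshold}
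\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strong the signal must be for an estimator of a sparse $k$-dimensional principal subspace to coincide with the oracle estimator, which runs PCA on the true support. The data are $n$ Gaussian vectors in $\RR^p$, the subspace involves $s$ variables, and the rest of the covariance matrix is unknown and arbitrary subject to an eigengap. For fixed $k$ and $n\gg s^2\log p$, the minimax threshold for the smallest nonzero row norm of the projection matrix is
$\frac{\sqrt{\lambda_k\lambda_{k+1}}}{\lambda_k-\lambda_{k+1}}(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$,
including the constant. Below it, no method recovers the support. Above it, a polynomial-time estimator equals the oracle estimator with probability tending to one. If $\lambda_k\ge2\lambda_{k+1}$, or if $\lambda_k\ge1.18\lambda_{k+1}$ and $p\ge n$, the threshold is attained by a single semidefinite program, without rounding or refitting, and $n\gg s^2\log(e+p/s^2)$ samples suffice. The same program has error of order $\sqrt{s(k+\log p)/n}$ when no signal condition holds. A debiased estimator attains the threshold for every remaining eigenvalue ratio.
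\end{abstract}

\section{Introduction}

When the dimension $p$ is comparable to the sample size $n$ or larger, the leading eigenvectors of the sample covariance matrix $\hSigma$ need not approach those of the population matrix $\Sigma$ \cite{JL}. Sparse PCA restores consistency by assuming that few variables carry the signal. In the formulation of \cite{VL}, the target is the projection $\Pi^*$ onto the span of the top $k$ eigenvectors of $\Sigma$, and the nonzero rows of $\Pi^*$ form a set $S$ of size $s$. The standard convex estimator is an $\ell_1$-penalized semidefinite program \cite{AEJL,VCLR}. It is known to recover $S$ for block diagonal spiked matrices \cite{AW}, and more generally under a limited correlation condition \cite{LV}.

Gu, Wang and Liu \cite{GWL} asked for more than support recovery. They sought a convex program whose solution is exactly the oracle estimator $\hPi_O$, obtained by PCA on the variables in $S$, with no assumption on correlations. Their main theorem asserts this oracle property when every entry of $\Pi^*$ in $S\times S$ has magnitude at least of order $\sqrt{\log p/n}+\sqrt{ks/n}$. In terms of the smallest nonzero row norm
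\[
\theta(\Sigma)=\min_{i\in S}\sqrt{\Pi^*_{ii}},
\]
this requires $\theta(\Sigma)\gtrsim((s+\log p)/n)^{1/4}$. Some entry in $S\times S$ has magnitude at most $\sqrt k/s$, so it also requires $n\gtrsim s^3$.

We find the weakest condition on $\theta(\Sigma)$ under which the oracle property can hold. Fix $k$ and consider all covariance matrices with bounded spectrum and $\lambda_{k+1}\le b<a\le\lambda_k$. We prove that, for $n\gg s^2\log p$, there is a sharp transition at
\begin{equation}\label{eq:threshold}
\theta^*=\frac{\sqrt{ab}}{a-b}\cdot\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n}.
\end{equation}
At signal level $(1-\epsilon)\theta^*$, every estimator fails on some spiked identity matrix. At level $(1+\epsilon)\theta^*$, a polynomial-time estimator equals $\hPi_O$ with probability tending to one, uniformly over the class. Thus unknown correlations among the variables do not change the threshold, even by a constant factor. The expression $\sqrt{2\log p}+\sqrt{2\log s}$ is familiar from variable selection in the Gaussian sequence model \cite{BNST}. To our knowledge, the threshold \eqref{eq:threshold} had not been established for sparse PCA, even in the spiked identity model.

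Our main estimator is one semidefinite program. It has the oracle property down to $(1+\epsilon)\theta^*$ whenever $s^\chi\le p$, where $\chi\ge1$ is an explicit function of $a/b$ that equals $1$ for $a\ge2b$. In all cases it is within a factor $\sqrt\chi$ of the threshold, and it needs only $n\gtrsim s^2\log(e+p/s^2)$ samples. If $s_0$ rows are too weak to be selected, the same program satisfies
\[
\|\hPi-\Pi^*\|_F\lesssim\sqrt{\frac{ks}{n}}+\sqrt{\frac{s_0(k+\log p)}{n}}.
\]
For the remaining case $s^\chi>p$, we give a second estimator that debiases the first. It reaches $\theta^*$ for every $a>b$.

Section~\ref{sec:est} defines the two estimators, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:alg} discusses computation, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\medskip\noindent{\bf Notation.}
We write $\la A,B\ra=\tr(A^\top B)$, and $A_{i*}$ for the $i$-th row of $A$. The spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms are $\|A\|_2$, $\|A\|_F$, $\|A\|_{1,1}$ and $\|A\|_{\max}$. For vectors, $\|\cdot\|$ is the Euclidean norm. The coordinate vectors are $e_j$, and $\one_S$ is the indicator vector of $S$. Soft thresholding, $\psi_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$, acts entrywise.

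\section{The Proposed Estimators}\label{sec:est}

\subsection{Problem Definition}

Let $\xb_1,\ldots,\xb_n$ be independent $N(0,\Sigma)$ vectors in $\RR^p$, and let $\hSigma=n^{-1}\sum_t\xb_t\xb_t^\top$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_p\ge0$, with orthonormal eigenvectors $u_1,\ldots,u_p$. For $1\le k<p$ and given numbers $0<b<a\le L$, we assume
\begin{equation}\label{eq:model}
\lambda_{k+1}\le b,\qquad a\le\lambda_k\le\lambda_1\le L.
\end{equation}
Put $U=[u_1,\ldots,u_k]$, $\Pi^*=UU^\top$, $S=\supp(\diag(\Pi^*))$ and $s=|S|$. The estimators use an integer $m$ with $s\le m\le p$. Two constants appear throughout:
\[
\sigma=\frac{\sqrt{ab}}{a-b},\qquad
\chi=\begin{cases}1,&a\ge2b,\\[2pt] \dfrac{a^2}{4b(a-b)},&a<2b.\end{cases}
\]

Let $J=\diag(\one_S)$. The \emph{oracle estimator} $\hPi_O$ is the projection onto the top $k$ eigenvectors of $J\hSigma J$. The definition in \cite{GWL} includes a ridge term $\frac\tau2\|\Pi\|_F^2$. It gives the same matrix when $\tau$ is at most the $k$-th eigengap of $J\hSigma J$ \cite[Lemma 1]{LV}.

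\subsection{Convex Sparse PCA Estimator}

An entrywise penalty acts on the entries $\Pi^*_{ij}$, which can be of order $\log p/n$ or smaller at the threshold. This is far below their noise level. We therefore attach a selection variable $z_i\in[0,1]$ to each row and penalize only $z$. The \emph{convex estimator} $(\hPi,\hat z)$ is any solution of
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&F(\Pi,z)=-\la\hSigma,\Pi\ra+\mu\sum_{i=1}^pz_i\\
\text{subject to}\quad&0\preceq\Pi\preceq\diag(z)\preceq I,\qquad\tr(\Pi)=k,\qquad\Pi\in\cC_m.
\end{aligned}
\end{equation}
Here $\mu>0$, and $\cC_m$ is the cone of symmetric matrices $\Pi$ for which there is an entrywise nonnegative $H\in\RR^{p\times p}$ with
\[
2|\Pi_{ij}|\le H_{ij}+H_{ji}\quad\text{for all }i,j,\qquad\sum_jH_{ij}\le m\Pi_{ii}\quad\text{for all }i.
\]
The pair $(\hPi_O,\one_S)$ is feasible, as the choice $H_{ij}=(\hPi_O)_{ii}\one\{j\in S\}$ shows. Summing the constraints over a set of indices gives
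\begin{equation}\label{eq:hereditary}
\|\Pi_{NN}\|_{1,1}\le m\tr(\Pi_{NN})\qquad\text{for all }\Pi\in\cC_m\text{ and }N\subseteq\{1,\ldots,p\}.
\end{equation}
Applied to the unknown set $N=S^c$, this controls the noise outside the support and causes no shrinkage on it.

Both types of constraint have appeared in the optimization literature. Cory-Wright and Pauphilet \cite{CP} use $\Pi\preceq\diag(z)$ to tighten relaxations of sparse PCA, and $\cC_m$ is a linear weakening of lifted constraints of Kim, Tawarmalani and Richard \cite{KTR}. Our contribution is to show that their combination is exact down to the information-theoretic limit.

\subsection{Debiased Sparse PCA Estimator}\label{sec:debiased}

When the eigengap is small, variables outside $S$ that are strongly correlated with $S$ can look more significant to \eqref{eq:sdp} than they are. This is the origin of $\chi$. The second estimator removes the effect by a one-step correction. It has parameters $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$ and $\eta\in(0,1/6)$. Put
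\[
\ell=\log(p/\alpha),\qquad q=\sqrt{\ell/(\eta n)},\qquad N=\lfloor1/q\rfloor.
\]
\begin{enumerate}
\item Split the sample into blocks of sizes $n_0=\lfloor\eta n\rfloor$ and $n_t=\lfloor\eta n/t^2\rfloor$ for $1\le t\le N$, and a last block with the remaining $n_*\ge(1-3\eta)n$ observations. Call their sample covariance matrices $\hSigma^{(0)}$, $\hSigma^{(t)}$ and $\hSigma^{(*)}$.

\item Solve \eqref{eq:sdp} with $\hSigma^{(0)}$ and $\mu=4\chi(a-b)\sigma^2(\sqrt k+\sqrt{2\ell})^2/n_0$. Keep the principal submatrix indexed by the $m$ rows of largest norm, set all other entries to zero, and call the result $\tilde\Pi$. Let $(\tl_l,\tu_l)$, $l\le k$, be the leading eigenpairs of $\tA=\tilde\Pi\hSigma^{(0)}\tilde\Pi$.

\item For each $j\le p$ and $l\le k$, start from $w^{(0)}=e_j/\tl_l$ and iterate
\[
w^{(t)}=\tl_l^{-1}\,\psi_{\tau_t}\big((\hSigma^{(t)}-\tA)w^{(t-1)}\big),\qquad\tau_t=C_0Lt^2q\,\|w^{(t-1)}\|,
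\]
where $C_0$ is a sufficiently large universal constant. Put $w_{jl}=\sum_{t=0}^Nw^{(t)}$.

\item Compute
\[
y_{jl}=e_j^\top\tu_l+w_{jl}^\top(\hSigma^{(*)}-\tl_lI)\tu_l,\qquad
\hS=\Big\{j:\|y_{j*}\|>(1+\epsilon)\sigma\sqrt{2\ell/n}\Big\}.
\]
The \emph{debiased estimator} $\hPi_D$ is the rank-$k$ PCA projection computed from the full sample on the variables in $\hS$.
\end{enumerate}
If a step is undefined, the output is arbitrary.

Debiasing for sparse PCA is due to Jankov\'a and van de Geer \cite{JG}, who treat $k=1$ and assume that the inverse Hessian is sparse. Step 3 needs no such assumption. It sums a thresholded Neumann series, whose Euclidean norm is bounded with the right constant. Debiasing without inverse sparsity was developed for regression in \cite{JM}, and truncated iterations on fresh blocks, started from each coordinate vector, appear in \cite{KSTZ}.

\section{Statistical Properties of the Proposed Estimators}\label{sec:theory}

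\subsection{Oracle Property and Convergence Rate of Convex Sparse PCA}

Fix $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. We write the penalty level as
\begin{equation}\label{eq:tuning}
\mu=(a-b)\nu^2,\qquad\nu\ge(1+\epsilon)\nu_0,\qquad
\nu_0=\frac{\sigma}{\sqrt n}\bigg(\sqrt{\chi k}+\sqrt{2\max\Big\{\log\frac p\alpha,\ \chi\log\frac s\alpha\Big\}}\bigg).
\end{equation}
Since only a lower bound on $\nu$ is imposed, one may use $m$ in place of $s$ when choosing it. We call a row $i\in S$ \emph{strong} if
\begin{equation}\label{eq:strong}
\sqrt{\Pi^*_{ii}}\ge(1+\epsilon)\bigg(\nu+\sigma\sqrt{\frac{2\log(s/\alpha)}{n}}\bigg),
\end{equation}
and \emph{weak} otherwise.

\begin{theorem}[Oracle property]\label{thm:oracle}
There is a constant $K$, depending only on $a/L$, $b/L$ and $\epsilon$, with the following property. Assume \eqref{eq:model}, \eqref{eq:tuning} and
\begin{equation}\label{eq:n}
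n\ge K\Big(m^2\log\big(e+p/m^2\big)+m\log(1/\alpha)\Big).
\end{equation}
If every row in $S$ is strong, then with probability at least $1-K\alpha$ the unique solution of \eqref{eq:sdp} is $(\hPi,\hat z)=(\hPi_O,\one_S)$. On the same event, $\hPi$ is a projection of rank $k$ and $\supp(\diag(\hPi))=S$.
\end{theorem}

The rank $k$ may grow with $n$, and $\Pi^*$ may have zero entries inside $S\times S$. Table~\ref{tab} compares the theorem with earlier guarantees for general covariance matrices.\footnote{We do not use the theorems of \cite{GWL}. As printed, their Theorem 1 needs further hypotheses. It allows an arbitrarily large ridge parameter $\tau$, although the minimizer tends to $(k/p)I$ as $\tau\to\infty$. Its proof also uses that $|\hSigma_{ij}|$ is at most the penalty level outside $S\times S$, which the assumptions do not imply.}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
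\toprule
Method&Required $\theta(\Sigma)$&Further assumption on $\Sigma$\\
\midrule
Gu, Wang and Liu \cite{GWL}&$\gtrsim((s+\log p)/n)^{1/4}$&all entries of $\Pi^*_{SS}$ large\\
Lei and Vu \cite[Theorem 2, (12)]{LV}&$\gtrsim s\sqrt{\log p/n}$&limited correlation\\
Thresholding the estimator of \cite{WLL}&$\gtrsim\sqrt{s\log p/n}$&none\\
Theorems~\ref{thm:oracle} and \ref{thm:debiased}&$\ge(1+\epsilon)\theta^*$, which is exact&none\\
\bottomrule
\end{tabular}
\caption{Signal conditions for support recovery, with $k$ and the eigenvalue bounds fixed.}\label{tab}
\end{table}

In the spiked identity model, covariance thresholding \cite{DM} and integer programming \cite{BM} recover the support under signal conditions stated up to constants. The recent algorithm of \cite{KSTZ} handles general covariance matrices, and its guarantee concerns correlation with a leading eigenvector. Condition \eqref{eq:n} matches the sample size that covariance thresholding and the basic semidefinite program achieve for isotropic noise \cite{DM,DKNS}. Reductions from planted clique suggest that polynomial-time methods cannot lower the exponent of the sparsity in it \cite{BR}.

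The next theorem makes no assumption on the signal strength.

\begin{theorem}[Convergence rate]\label{thm:rate}
Assume \eqref{eq:model}, \eqref{eq:tuning} and \eqref{eq:n}, with $K=K(a/L,b/L,\epsilon)$ large enough. Let $s_0$ be the number of weak rows. With probability at least $1-K\alpha$, every solution of \eqref{eq:sdp} satisfies
\[
\|\hPi-\Pi^*\|_F\le(1+\epsilon)\sqrt2\,\sigma\,\frac{\sqrt{ks}+\sqrt{2\log(1/\alpha)}}{\sqrt n}+K\nu\sqrt{s_0}.
\]
\end{theorem}

For $s_0=0$ this is the oracle rate. For $\nu\asymp\nu_0$ and $\log(1/\alpha)\lesssim\log p$, the bound is always $O(\sqrt{s(k+\log p)/n})$, which is the minimax rate when $\log(p/s)\asymp\log p$ and $s\ge2k$ \cite{VL}. The two-stage nonconvex method of \cite{WLL} attains a comparable rate. The worst-case bounds for the convex program of \cite{VCLR} and for the nonconvex estimator of \cite{GWL} are of order $s\sqrt{\log p/n}$.

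\subsection{Oracle Property of Debiased Sparse PCA}

\begin{theorem}\label{thm:debiased}
Let $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. There are constants $\eta$ and $K$, depending only on $k$, $a/L$, $b/L$ and $\epsilon$, with the following property. Assume \eqref{eq:model}, $n\ge Km^2\log(p/\alpha)$ and
\[
\theta(\Sigma)\ge(1+2\epsilon)\,\sigma\,\frac{\sqrt{2\log(p/\alpha)}+\sqrt{2\log(s/\alpha)}}{\sqrt n}.
\]
Then $\hS=S$ and $\hPi_D=\hPi_O$ with probability at least $1-K\alpha$.
\end{theorem}

The factor $\chi$ is absent here. In exchange, the estimator has several stages, and its sample size involves $\log p$ in place of $\log(e+p/m^2)$.

\subsection{Lower Bound and the Exact Threshold}

In this subsection $k,a,b,L$ and $\epsilon\in(0,1)$ are fixed, $p\to\infty$, and $k<s\le p/2$. Let $\cM(\theta)$ be the set of covariance matrices that satisfy \eqref{eq:model}, $|S|=s$ and $\theta(\Sigma)\ge\theta$.

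\begin{theorem}\label{thm:lower}
If $n/(s\log p)\to\infty$, then
\[
\inf_{\hS}\ \sup_{\Sigma\in\cM((1-\epsilon)\theta^*)}\PP(\hS\ne S)\to1,\qquad
\inf_{\hPi}\ \sup_{\Sigma\in\cM((1-\epsilon)\theta^*)}\PP(\hPi\ne\hPi_O)\to1.
\]
The infima range over all estimators, which may depend on $k,s,a,b,L$ and $\epsilon$.
\end{theorem}

\begin{corollary}\label{cor}
The following statements hold uniformly over $\Sigma\in\cM((1+\epsilon)\theta^*)$, for suitable tuning parameters.
\begin{enumerate}
\item[(i)] If $n/(s^2\log p)\to\infty$, then $\PP(\hPi_D=\hPi_O)\to1$.
\item[(ii)] If $n/(s^2\log(e+p/s^2))\to\infty$ and $s^\chi\le p$, then the convex estimator satisfies $\PP(\hPi=\hPi_O)\to1$.
\end{enumerate}
In both cases $\theta^*$ is the exact minimax threshold for the oracle property and for support recovery.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:debiased} and~\ref{thm:oracle} with $m=s$, $\alpha=1/\log p$, $\epsilon/5$ in place of $\epsilon$, and the smallest $\nu$ allowed by \eqref{eq:tuning}. When $s^\chi\le p$, we have $\nu_0=(1+o(1))\sigma\sqrt{2\log p/n}$. Theorem~\ref{thm:lower} applies in both cases, because $s\log p\le3s^2\log(e+p/s^2)$ by \eqref{eq:M} below.
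\end{proof}

The condition $s^\chi\le p$ is automatic if $a\ge2b$, and it holds for every gap if $s=p^{o(1)}$. If $p\ge n$, then $s^2\le p$, so $\chi\le2$ suffices. This is equivalent to $a/b\ge4-2\sqrt2\approx1.172$.

\section{Optimization Algorithm}\label{sec:alg}

Problem \eqref{eq:sdp} has $O(p^2)$ bounded variables, $O(p^2)$ linear constraints and two semidefinite constraints of order $p$. It can be solved to any prescribed accuracy in polynomial time. Moderate accuracy is enough. On the event of Theorem~\ref{thm:oracle}, inequalities \eqref{eq:cert} and \eqref{eq:margins} below give
\[
F(\Pi,z)-\min F\ge\frac{\epsilon\mu}{2}\,\|z-\one_S\|_1
\]
for every feasible pair. Hence an optimality gap smaller than $\epsilon\mu/4$ implies $\{i:z_i>1/2\}=S$. The debiased estimator needs one such program, $pkN$ matrix--vector products with $N\le\sqrt n$, and two eigendecompositions.

\section{Conclusion}\label{sec:concl}

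The oracle property in sparse PCA has the sharp threshold \eqref{eq:threshold}, and the spiked identity model is least favorable for it. A single convex program attains the threshold when $s^\chi\le p$, and debiasing attains it for every eigengap. The exact constant is proved for Gaussian data with given eigenvalue bounds. We do not determine it when $s\log p\lesssim n\ll s^2$. We also leave open whether one convex program can attain it when $s^\chi>p$.

\appendix

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

By rescaling, we assume $L=1$ in all the appendices. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $a$ and $b$. We write
\[
W=\hSigma-\Sigma,\quad\Lambda=\diag(\lambda_1,\ldots,\lambda_k),\quad\Pi^\perp=I-\Pi^*,\quad\Sp=\Sigma-U\Lambda U^\top,\quad B=J\Sp J.
\]
The matrices $\Sp$ and $B$ annihilate $U$ and have spectra in $[0,b]$. Also, $J$ commutes with $\Pi^*$ and with $B$. Put $M=m^2\log(e+p/m^2)$. Since $\log p\le\log(e+p/m^2)+2\log m$,
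\begin{equation}\label{eq:M}
m^2\le M,\qquad m\log p\le3M.
\end{equation}

We use three standard tail bounds \cite{Ver,BLM}, valid for $r>0$.
\begin{itemize}
\item[(T1)] For a fixed index set $N$ with $|N|+r\le n$, we have $\|W_{NN}\|_2\le C\sqrt{(|N|+r)/n}$ with probability at least $1-2e^{-r}$.
\item[(T2)] For fixed unit vectors $v,w$, we have $|v^\top Ww|\le C(\sqrt{r/n}+r/n)$ with probability at least $1-2e^{-r}$.
\item[(T3)] A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\kappa\sqrt{2r}$ with probability at most $e^{-r}$. In particular, a centered Gaussian vector in $\RR^d$ with covariance at most $\kappa^2I$ has norm at most $\kappa(\sqrt d+\sqrt{2r})$ with probability at least $1-e^{-r}$.
\end{itemize}
The constants in (T1) and (T2) are universal.

Let the columns of $V\in\RR^{p\times k}$ be orthonormal leading eigenvectors of $J\hSigma J$, supported on $S$, and let $\widehat\Lambda$ be the diagonal matrix of their eigenvalues. Write $P=VV^\top=\hPi_O$ and $Q=I-P$.

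The first lemma reduces the theorem to a comparison of $p$ row norms with $\mu$. Optimality conditions of a similar form are known for other relaxations of cardinality penalties and constraints \cite{ABE,PWE}.

\begin{lemma}\label{lem:cert}
Let $\gamma>0$, and let $\beta$ be such that $D=\widehat\Lambda-\beta I\succ0$. Suppose that
\begin{equation}\label{eq:curv}
\la\hSigma,Q\Pi Q\ra\le(\beta-\gamma)\tr(Q\Pi Q)\qquad\text{for every feasible }\Pi.
\end{equation}
Put $Y=(\hSigma-\beta I)VD^{-1/2}$. Then every feasible $(\Pi,z)$ satisfies
\begin{equation}\label{eq:cert}
F(\Pi,z)-F(P,\one_S)\ge\frac\gamma2\|\Pi-P\|_F^2+\sum_{i\in S}(1-z_i)\big(\|Y_{i*}\|^2-\mu\big)+\sum_{j\notin S}z_j\big(\mu-\|Y_{j*}\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $R=Q\hSigma V=\hSigma V-V\widehat\Lambda$. Then $JR=0$ and $Y=VD^{1/2}+RD^{-1/2}$, so $JY=VD^{1/2}$. Splitting along $P$ and $Q$ gives
\[
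\hSigma-\beta I=VDV^\top+RV^\top+VR^\top+Q(\hSigma-\beta I)Q\preceq YY^\top+Q(\hSigma-\beta I)Q.
\]
Take the inner product with $\Pi$, and use $0\preceq\Pi\preceq\diag(z)$ and \eqref{eq:curv}. This yields
\[
\la\hSigma,\Pi\ra-\beta k\le\sum_{i=1}^pz_i\|Y_{i*}\|^2-\gamma\tr(Q\Pi Q).
\]
On the other hand, $\la\hSigma,P\ra-\beta k=\tr D=\sum_{i\in S}\|Y_{i*}\|^2$. Finally, $\|\Pi-P\|_F^2\le2k-2\la\Pi,P\ra=2\tr(Q\Pi Q)$. These three relations give \eqref{eq:cert}.
\end{proof}

The next two lemmas will verify \eqref{eq:curv}.

\begin{lemma}\label{lem:cone}
If $\Pi$ is feasible, then $X=Q\Pi Q$ satisfies $\|X\|_{1,1}\le2m\tr X$.
\end{lemma}

\begin{proof}
Write $X_{ij}=\la f_i,f_j\ra$, and put $N=S^c$, $t_S=\tr X_{SS}$ and $t_N=\tr X_{NN}$. For $j\in N$ we have $Qe_j=e_j$. Hence $X_{NN}=\Pi_{NN}$, and \eqref{eq:hereditary} gives $\|X_{NN}\|_{1,1}\le mt_N$. It follows that $\|\sum_{j\in N}\pm f_j\|\le\sqrt{mt_N}$ for all choices of signs. Therefore $\sum_{j\in N}|X_{ij}|\le\|f_i\|\sqrt{mt_N}$ for every $i$. Since $\sum_{i\in S}\|f_i\|\le\sqrt{st_S}$, we obtain
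\[
\|X\|_{1,1}\le\big(\sqrt{st_S}+\sqrt{mt_N}\big)^2\le2m(t_S+t_N).\qedhere
\]
\end{proof}

Let $\cX=\{X\succeq0:\tr X=1,\ \|X\|_{1,1}\le2m\}$. For isotropic noise, a bound of the following kind is proved in \cite{DKNS} using the thresholding idea of \cite{DM}. We give a proof for general $\Sigma$.

\begin{lemma}\label{lem:noise}
Let $\eta\in(0,1)$. If $n\ge C\eta^{-4}(M+\log(1/\alpha))$ for a large enough $C$, then $\sup_{X\in\cX}\la W,X\ra\le\eta$ with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
The seminorm $\|Z\|_\cX=\sup_{X\in\cX}|\la Z,X\ra|$ is bounded by both $\|Z\|_2$ and $2m\|Z\|_{\max}$. We first prove
\begin{equation}\label{eq:mean}
\EE\|W\|_\cX\le C\sqrt{M/n}.
\end{equation}
Let $(\xb_t')$ be an independent copy of the sample. By Jensen's inequality, $n\EE\|W\|_\cX\le\EE\|\sum_t(\xb_t\xb_t^\top-\xb_t'\xb_t'^\top)\|_\cX$. The summand equals $y_ty_t'^\top+y_t'y_t^\top$, where $y_t=(\xb_t+\xb_t')/\sqrt2$ and $y_t'=(\xb_t-\xb_t')/\sqrt2$ are independent $N(0,\Sigma)$ vectors. Add independent $N(0,I-\Sigma)$ vectors to all the $y_t$ and $y_t'$, and apply Jensen's inequality again. This gives
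\[
\EE\|W\|_\cX\le2n^{-1/2}\,\EE\|AG\|_\cX,
\]
where $\sqrt nA\in\RR^{p\times n}$ and $G\in\RR^{n\times p}$ are independent standard Gaussian matrices.

Put $d=e+p/m^2$, $\rho=\max\{1,\max_i\|A_{i*}\|\}$ and $\kappa=\max\{1,\|A\|_2\}\ge\rho$. From $n\ge M$ and \eqref{eq:M} we get $\EE\rho\le C$ and $\EE\kappa^2\le C(1+p/n)\le Cd$. If $p\ge m^{5/2}$, then $\log p\le5\log d$, and \eqref{eq:mean} follows from $\EE\|AG\|_{\max}\le C\sqrt{\log p}$.

Now suppose $p<m^{5/2}$, so that $d\sqrt{\log p}\le Cm$. Condition on $A$, and put $t=\sqrt{8\log d}$ and $\tau=2\rho t$. Then
\begin{equation}\label{eq:split}
\|AG\|_\cX\le2m\tau+\|\psi_\tau(AG)\|_2,
\end{equation}
and $\psi_\tau(AG)$ has mean zero. We use two published inequalities. First, if $f$ is a Lipschitz map into a finite-dimensional normed space and $G'$ is an independent copy of $G$, then $\EE\|f(G)-\EE f(G)\|\le\frac\pi2\EE\|Df(G)[G']\|$ \cite[Theorem 2.2]{Pis}. Second, let $\Omega\in\{0,1\}^{p\times p}$, and let $\omega$ be the largest Euclidean norm of a row or column of $\Omega$. For a standard Gaussian matrix $G''$, the entrywise product satisfies $\EE\|\Omega\circ G''\|_2\le C(\omega+\sqrt{\log p})$ \cite[Theorem 3.1]{BH}.

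Take $\Omega_{ij}=\one\{|(AG)_{ij}|>\tau\}$. The columns of $AG'$ are independent Gaussian vectors with covariance at most $\kappa^2I$. Completing them to $N(0,\kappa^2I)$ vectors as above, we obtain
\[
\EE\|\psi_\tau(AG)\|_2\le\frac\pi2\EE\|\Omega\circ(AG')\|_2\le\frac{\pi\kappa}2\EE\|\Omega\circ G''\|_2\le C\kappa\big(\EE\omega+\sqrt{\log p}\big).
\]
Let $y$ be a row or column of $AG$. Since $\tau/2\ge1$, the corresponding row or column of $\Omega$ has norm at most $\|\psi_{\tau/2}(y)\|$. This is a $\kappa$-Lipschitz function of $G$. A standard normal $\xi$ satisfies $\EE(|\xi|-t)_+^2\le e^{-t^2/2}=d^{-4}$, so its mean is at most $\rho\sqrt p\,d^{-2}$. By (T3), $\EE\omega\le C\kappa(\sqrt p\,d^{-2}+\sqrt{\log p})$. Averaging over $A$ gives
\[
\EE\|\psi_\tau(AG)\|_2\le C\big(\sqrt p/d+d\sqrt{\log p}\big)\le Cm.
\]
Together with \eqref{eq:split}, this proves \eqref{eq:mean}.

For the tail bound, write $\xb_t=\Sigma^{1/2}\xi_t$ with $\xi_t$ standard Gaussian. The function
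\[
\Phi=\sup_{X\in\cX}\big(\la\hSigma,X\ra^{1/2}-\la\Sigma,X\ra^{1/2}\big)
\]
is $n^{-1/2}$-Lipschitz in $(\xi_t)$, and $\Phi\le\|W\|_\cX^{1/2}$. By \eqref{eq:mean} and (T3), with probability at least $1-\alpha$ we have $\Phi\le C(M/n)^{1/4}+\sqrt{2\log(1/\alpha)/n}\le\eta/3$. Since $\la\Sigma,X\ra\le1$, this implies $\la W,X\ra\le\eta$ on $\cX$.
\end{proof}

To estimate the rows of $Y$, we expand the oracle estimator to first order. For $l\le k$, put
\[
T_l=(\lambda_lI-B)^{-1}J,\qquad g_l=\Pi^\perp\hSigma u_l=\Pi^\perp Wu_l.
\]
The matrix $T_l$ is symmetric and deterministic.

\begin{lemma}\label{lem:expand}
If $\|JWJ\|_2\le\delta\le(a-b)/4$, then $\|P-\Pi^*\|_2\le C\delta$ and $\|Pu_l-u_l-T_lg_l\|\le C\delta^2$ for all $l\le k$.
\end{lemma}

\begin{proof}
Let $E=JWJ$ and $\Delta=P-\Pi^*$. Since $J\hSigma J=U\Lambda U^\top+B+E$, the Davis--Kahan theorem gives $\|\Delta\|_2\le C\delta$. The matrices $P$ and $J\hSigma J$ commute, so $J\hSigma JPu_l=\lambda_lPu_l+PEu_l$. Multiplying by $\Pi^\perp$ and rearranging,
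\[
(\lambda_lI-B)\Pi^\perp Pu_l=\Pi^\perp(EP-PE)u_l=Jg_l+\Pi^\perp(E\Delta-\Delta E)u_l.
\]
Hence $\|\Pi^\perp Pu_l-T_lg_l\|\le C\delta^2$. The other component satisfies $\|\Pi^*Pu_l-u_l\|=\|\Pi^*Q\Pi^*u_l\|\le\|\Delta\|_2^2$.
\end{proof}

The last lemma bounds the variance attached to a variable outside $S$. Correlation can inflate it by the factor $\chi$, but only for $O(s/\eta^2)$ variables.

\begin{lemma}\label{lem:var}
For $j\notin S$ and $l\le k$, let $h_{jl}=e_j+T_l\Sp e_j$. Then $h_{jl}^\top\Sp h_{jl}\le\chi b$. For $\eta\in(0,1)$, there is a deterministic set of at most $s/\eta^2$ indices $j$ outside which $h_{jl}^\top\Sp h_{jl}\le(1+C\eta)b$ for all $l$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_l$, $x=T_l\Sp e_j$, $h=e_j+x$, $c=e_j^\top\Sp h$ and $v=h^\top\Sp h$. The vector $x$ is supported on $S$, and
\[
J\Sp h=J\Sp e_j+Bx=\lambda x.
\]
Thus $v=c+\lambda\|x\|^2\ge c$. From $\Sp^2\preceq b\Sp$ we get $c^2+\lambda^2\|x\|^2\le\|\Sp h\|^2\le bv$, which rearranges to
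\[
(\lambda-b)v\le c(\lambda-c).
\]
Since $v\ge c$, this forces $c^2\le bc$, that is, $0\le c\le b$. For such $c$, the ratio $(\lambda-c)/(\lambda-b)$ is nonincreasing in $\lambda$. Therefore
\[
v\le\max_{0\le c\le b}\frac{c(a-c)}{a-b}=\chi b.
\]
For the second claim, $\sum_j\|J\Sp e_j\|^2=\|J\Sp\|_F^2\le s$. So $\|J\Sp e_j\|\le\eta$ for all but $s/\eta^2$ indices. For these indices, $v\le b(1+\|x\|^2)\le(1+C\eta)b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\eta=c\epsilon$, where $c=c(a,b)>0$ is small, and take $K$ large in terms of $a,b,\eta$. The assumption that all rows are strong is used only in the last paragraph.

\emph{Step 1: basic events.} Apply (T1) to $S$ and to each $S\cup\{j\}$, and apply Lemma~\ref{lem:noise}. With probability at least $1-5\alpha$,
\begin{equation}\label{eq:events}
\begin{gathered}
\|JWJ\|_2\le\delta_0:=C\sqrt{\frac{s+\log(1/\alpha)}n},\qquad
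\max_j\|JWe_j\|\le\delta_1:=C\sqrt{\frac{s+\log(p/\alpha)}n},\\
\sup_{X\in\cX}\la W,X\ra\le\eta.
\end{gathered}
\end{equation}
By \eqref{eq:n} and \eqref{eq:M}, both $s^2/n$ and $k\log(p/\alpha)/n$ are at most $3/K$. Consequently,
\begin{equation}\label{eq:small}
\delta_0\le\delta_1\le\eta,\qquad\sqrt k\,\delta_1^2\le\eta\nu_0,\qquad\sqrt k\,\delta_0^2\le\eta\,\frac{\sqrt k+\sqrt{\log(1/\alpha)}}{\sqrt n}.
\end{equation}
On the event \eqref{eq:events}, we have $\|Q\Sigma Q\|_2\le b+\|P-\Pi^*\|_2^2\le b+\eta$. By Lemma~\ref{lem:cone}, condition \eqref{eq:curv} then holds with $\beta=b+3\eta$ and $\gamma=\eta$. Weyl's inequality gives $D\succeq(a-b-4\eta)I\succ0$. So Lemma~\ref{lem:cert} applies.

\emph{Step 2: the linear terms are conditionally Gaussian.} We have $g_l=n^{-1}\sum_t(u_l^\top\xb_t)\Pi^\perp\xb_t$. The vectors $\Pi^\perp\xb_t\sim N(0,\Sp)$ are independent of the scores $(U^\top\xb_t)_{t\le n}$. Condition on scores for which $U^\top\hSigma U\preceq(1+\eta/a)\Lambda$; this inequality holds on \eqref{eq:events}. Then $(g_1,\ldots,g_k)$ is centered Gaussian. For deterministic vectors $h_1,\ldots,h_k$, its conditional law satisfies
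\begin{equation}\label{eq:var}
\Var\Big(\sum_lh_l^\top g_l\Big)=\frac1n\sum_{l,l'}(h_l^\top\Sp h_{l'})(u_l^\top\hSigma u_{l'})\le\frac{1+C\eta}n\sum_l\lambda_l\,h_l^\top\Sp h_l.
\end{equation}
The inequality holds because the matrix $(h_l^\top\Sp h_{l'})$ is positive semidefinite. In Steps 3 and 4, tail bounds are applied to this conditional law, and the resulting events are then intersected with \eqref{eq:events}.

\emph{Step 3: rows in $S$.} Since $\lambda/(\lambda-b)^2$ decreases for $\lambda>b$,
\begin{equation}\label{eq:T}
\lambda_lT_l\Sp T_l=\lambda_lB(\lambda_lI-B)^{-2}\preceq\sigma^2I.
\end{equation}
For $i\in S$, let $(c_1,\ldots,c_k)=U_{i*}/\|U_{i*}\|$. By \eqref{eq:var} and \eqref{eq:T}, the variable $\sum_lc_le_i^\top T_lg_l$ has variance at most $(1+C\eta)\sigma^2/n$. We also have $\sqrt{P_{ii}}\ge\|(PU)_{i*}\|\ge\sum_lc_le_i^\top Pu_l$. Combine Lemma~\ref{lem:expand}, \eqref{eq:small} and a one-sided Gaussian tail bound. Outside an event of probability at most $\alpha$,
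\[
\sqrt{P_{ii}}\ge\sqrt{\Pi^*_{ii}}-(1+C\eta)\sigma\sqrt{\frac{2\log(s/\alpha)}n}-C\eta\nu_0\qquad\text{for all }i\in S.
\]
For a strong row, the right side is at least $(1+\epsilon/2)\nu$. Since $Y_{i*}=V_{i*}D^{1/2}$, every strong row satisfies
\begin{equation}\label{eq:signal}
\|Y_{i*}\|^2\ge(a-b-4\eta)P_{ii}\ge(1-C\eta)(1+\epsilon/2)^2\mu.
\end{equation}

\emph{Step 4: rows outside $S$.} For $j\notin S$ we have $\Sigma e_j=\Sp e_j$ and $\Pi^\perp e_j=e_j$. By Lemma~\ref{lem:expand} and \eqref{eq:events},
\[
e_j^\top\hSigma Pu_l=e_j^\top\Sp Pu_l+e_j^\top g_l+e_j^\top WJ(P-\Pi^*)u_l=h_{jl}^\top g_l+O(\delta_1^2).
\]
Consider the Gaussian vector $\big(h_{jl}^\top g_l/\sqrt{\lambda_l-b}\big)_{l\le k}$. We have $\lambda_lb/(\lambda_l-b)\le(a-b)\sigma^2$. By \eqref{eq:var} and Lemma~\ref{lem:var}, its covariance is at most $(1+C\eta)(a-b)\sigma^2n^{-1}I$, except for at most $s/\eta^2$ indices $j$, where this bound is multiplied by $\chi$. Apply (T3) with $r=\log(s/\alpha)$ to the exceptional indices and with $r=\log(p/\alpha)$ to the others. Using \eqref{eq:small}, outside an event of probability at most $(1+\eta^{-2})\alpha$,
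\begin{equation}\label{eq:null}
\max_{j\notin S}\big\|e_j^\top\hSigma PU(\Lambda-bI)^{-1/2}\big\|\le(1+C\eta)\sqrt{a-b}\,\nu_0.
\end{equation}
To pass to $Y$, let $Z=V^\top U$, so that $VZ=PU$. Since $\|PU-U\|_2\le C\eta$ and $\|JWJ\|_2\le\eta$,
\[
Z^\top DZ=(PU)^\top(J\hSigma J-\beta I)PU\succeq(1-C\eta)(\Lambda-bI).
\]
Hence $Z$ is invertible, and
\[
D^{-1}=Z(Z^\top DZ)^{-1}Z^\top\preceq(1+C\eta)Z(\Lambda-bI)^{-1}Z^\top.
\]
For $j\notin S$ we have $Y_{j*}=e_j^\top\hSigma VD^{-1/2}$. So \eqref{eq:null} and \eqref{eq:tuning} give $\|Y_{j*}\|^2\le(1+C\eta)(1+\epsilon)^{-2}\mu$.

\emph{Step 5: conclusion.} Combining the last bound with \eqref{eq:signal}, and taking $c$ small enough, we obtain
\begin{equation}\label{eq:margins}
\|Y_{i*}\|^2\ge(1+\epsilon/2)\mu\quad\text{for strong }i\in S,\qquad\|Y_{j*}\|^2\le(1-\epsilon/2)\mu\quad\text{for }j\notin S.
\end{equation}
Both \eqref{eq:cert} and \eqref{eq:margins} hold with probability at least $1-(7+\eta^{-2})\alpha$.

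Every feasible $z$ lies in $[0,1]^p$. If all rows in $S$ are strong, the right side of \eqref{eq:cert} is therefore positive unless $(\Pi,z)=(P,\one_S)$. This pair is feasible, so it is the unique solution. Step 3 also shows that $P_{ii}>0$ for all $i\in S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

We work on the event of Appendix~\ref{app:oracle} on which \eqref{eq:events}, \eqref{eq:cert} and \eqref{eq:margins} hold. At a solution, the left side of \eqref{eq:cert} is at most zero. Each weak row contributes at least $-\mu$ to the right side, and every other row contributes a nonnegative amount. Hence
\[
\|\hPi-P\|_F^2\le2\mu s_0/\eta=2(a-b)\nu^2s_0/\eta.
\]

It remains to bound $\|P-\Pi^*\|_F=\sqrt2\,\|PU-U\|_F$. By \eqref{eq:var} and \eqref{eq:T}, the array $(T_1g_1,\ldots,T_kg_k)$ is conditionally a centered Gaussian vector with at most $ks$ nonzero coordinates and covariance at most $(1+C\eta)\sigma^2n^{-1}I$. By (T3) and Lemma~\ref{lem:expand}, outside a further event of probability at most $\alpha$,
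\[
\|PU-U\|_F\le(1+C\eta)\sigma\,\frac{\sqrt{ks}+\sqrt{2\log(1/\alpha)}}{\sqrt n}+C\sqrt k\,\delta_0^2.
\]
By \eqref{eq:small}, the last term can be absorbed into the factor $1+C\eta\le1+\epsilon$. The triangle inequality finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:debiased}}

In this appendix $C$ may also depend on $k$. We need Bernstein's inequality with the sharp leading constant; compare \cite[Section 2.4]{BLM}.

\begin{lemma}\label{lem:chaos}
Let $\phi$ be a quadratic form in a centered Gaussian vector, with variance at most $\kappa^2$. The average of $n$ independent copies of $\phi-\EE\phi$ exceeds $\kappa\sqrt{2r/n}\,(1+\sqrt{r/n})$ with probability at most $e^{-r}$.
\end{lemma}

\begin{proof}
After diagonalization, $\phi-\EE\phi=\sum_ic_i(\xi_i^2-1)$ with $\xi_i$ independent standard normal and $2\sum_ic_i^2\le\kappa^2$. We have $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$ for $|x|<1/2$. So the sum of $n$ copies has log moment generating function at most $n\kappa^2t^2/(2(1-\sqrt2\kappa t))$ for $0\le t<1/(\sqrt2\kappa)$. By Chernoff's bound, the sum exceeds $\kappa\sqrt{2nr}+\sqrt2\kappa r$ with probability at most $e^{-r}$.
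\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debiased}]
Let $\eta=c\epsilon$ with $c=c(a,b,k)>0$ small, and let $K\ge\eta^{-5}$. Then $mq\le\eta^2$.

\emph{Step 1: the pilot estimator.} We have $n_0\ge\eta^{-4}m^2\ell/2$. For small $\eta$, Theorem~\ref{thm:rate} therefore applies to block $0$, with $\epsilon=1$. With probability at least $1-C\alpha$, its solution satisfies $\|\hPi-\Pi^*\|_F\le C\sqrt m\,q$.

Let $J_0$ be the coordinate projection onto the $m$ retained rows. Since $s\le m$,
\[
\|(I-J_0)\hPi\|_F\le\|(I-J)\hPi\|_F\le\|\hPi-\Pi^*\|_F.
\]
Hence $\tilde\Pi=J_0\hPi J_0$ satisfies $\|\tilde\Pi-\Pi^*\|_F\le3\|\hPi-\Pi^*\|_F$. By (T1) with $r=m\ell$ and a union bound over all sets of size $m$, we have $\|J_0(\hSigma^{(0)}-\Sigma)J_0\|_2\le C\sqrt m\,q$ with probability at least $1-2\alpha$. Writing $A=\Pi^*\Sigma\Pi^*$, we conclude that
\[
\zeta:=\|\tA-A\|_2\le C\sqrt m\,q\le C\eta^2.
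\]
In particular, $a-\zeta\le\tl_l\le1+\zeta$. Define
\[
v_l=A\tu_l/\tl_l,\qquad d_l=v_l-\tu_l=(A-\tA)\tu_l/\tl_l.
\]
The vector $v_l$ lies in the range of $\Pi^*$. The vector $d_l$ has at most $2m$ nonzero entries, and $\|d_l\|\le C\zeta$. Since $\Sp v_l=0$, we have the exact identity
\begin{equation}\label{eq:identity}
(\Sigma-\tl_lI)\tu_l=(\tl_lI-\Sp)d_l.
\end{equation}
Put $\bar V=[v_1,\ldots,v_k]$ and $\pi_j=\sqrt{\Pi^*_{jj}}$. Then $\bar V=U(U^\top\bar V)$, and the singular values of $U^\top\bar V$ equal those of $\bar V$, which are at least $1-C\zeta$. Thus
\begin{equation}\label{eq:rows}
\bar V_{j*}=0\quad(j\notin S),\qquad\|\bar V_{j*}\|\ge(1-C\eta)\pi_j\quad(j\in S).
\end{equation}

\emph{Step 2: the Neumann series.} Each iterate $w^{(t-1)}$ is independent of block $t$. For $t\le N$ we have $tq\le1$ and $n_t\ge\eta n/(2t^2)$. Apply (T2) with $r=4t\ell$, so that $r/n_t\le8t^3q^2$. For a large enough universal $C_0$, this gives
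\[
\|(\hSigma^{(t)}-\Sigma)w^{(t-1)}\|_\infty\le\tau_t\qquad\text{for all }j,l,t,
\]
outside an event of probability at most $2p^3\sum_{t\ge1}(\alpha/p)^{4t}\le\alpha$.

If $\|x-x'\|_\infty\le\tau$, then $|\psi_\tau(x)|\le|x'|$ entrywise and $\|\psi_\tau(x)-x'\|_\infty\le2\tau$. Let $\Gamma=\Sigma-\tA$, so that $\|\Gamma-\Sp\|_2=\zeta$. Taking $x'=\Gamma w^{(t-1)}$, we obtain
\[
\|w^{(t)}\|\le\frac{b+\zeta}{\tl_l}\|w^{(t-1)}\|,\qquad\|\tl_lw^{(t)}-\Gamma w^{(t-1)}\|_\infty\le2\tau_t.
\]
For small $\eta$, the ratio $(b+\zeta)/\tl_l$ is at most $\rho:=(a+b)/(2a)<1$. Summing the geometric series gives
\begin{equation}\label{eq:wnorm}
\|w_{jl}\|\le(\tl_l-b-\zeta)^{-1}.
\end{equation}
Summing the recursion gives
\begin{equation}\label{eq:inverse}
(\tl_lI-\Sp)w_{jl}=e_j+f+f',
\end{equation}
where $f=\sum_{t=1}^N(\tl_lw^{(t)}-\Gamma w^{(t-1)})$ and $f'=(\Gamma-\Sp)w_{jl}-\Gamma w^{(N)}$. These vectors satisfy
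\[
\|f\|_\infty\le Cq\sum_{t\ge1}t^2\rho^{t-1}\le Cq,\qquad\|f'\|\le C(\zeta+\rho^N)\le C\sqrt m\,q.
\]

\emph{Step 3: bias.} By \eqref{eq:identity} and \eqref{eq:inverse},
\[
y_{jl}=\bar V_{jl}+\xi_{jl}+(f+f')^\top d_l,\qquad\xi_{jl}=w_{jl}^\top(\hSigma^{(*)}-\Sigma)\tu_l.
\]
Since $d_l$ has at most $2m$ nonzero entries,
\[
|(f+f')^\top d_l|\le\big(\sqrt{2m}\,\|f\|_\infty+\|f'\|\big)\|d_l\|\le Cmq^2\le C\eta\sqrt{\ell/n}.
\]

\emph{Step 4: variance.} Condition on all blocks except the last. For a unit vector $c\in\RR^k$, the sum $\sum_lc_l\xi_{jl}$ is the centered average of $n_*$ independent copies of
\[
\phi=\sum_lc_l(w_{jl}^\top\xb)(\tu_l^\top\xb),\qquad\xb\sim N(0,\Sigma).
\]
Multiplying \eqref{eq:inverse} by $\Pi^*$ shows that $\|\Pi^*w_{jl}\|\le C(\pi_j+\sqrt s\,\|f\|_\infty+\|f'\|)\le C(\pi_j+\eta)$. Hence $\phi$ is within $C(\pi_j+\eta)$ in $L^2$ of
\[
\phi_0=\sum_lc_l(w_{jl}^\top\Pi^\perp\xb)(v_l^\top\xb).
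\]
The vectors $\Pi^\perp\xb$ and $\Pi^*\xb$ are independent, and $v_l^\top\Sigma v_{l'}=v_l^\top Av_{l'}=\tl_l\one\{l=l'\}+O(\zeta)$. Using \eqref{eq:wnorm},
\[
\EE\phi_0^2=\sum_{l,l'}c_lc_{l'}(w_{jl}^\top\Sp w_{jl'})(v_l^\top\Sigma v_{l'})\le\max_l\frac{\tl_lb}{(\tl_l-b-\zeta)^2}+C\zeta\le\sigma^2+C\eta.
\]
So $\phi$ has standard deviation at most $\sigma+C(\eta+\pi_j)$.

\emph{Step 5: selection.} For $j\notin S$ we have $\pi_j=0$. Apply Lemma~\ref{lem:chaos} with $r=\ell$ to each $c$ in an $\eta$-net of the unit sphere of size at most $(3/\eta)^k$. Recall that $n_*\ge(1-3\eta)n$ and $\sqrt{\ell/n}\le\eta$. By \eqref{eq:rows} and Step 3, outside an event of probability at most $(3/\eta)^k\alpha$,
\[
\max_{j\notin S}\|y_{j*}\|\le(1+C\eta)\sigma\sqrt{2\ell/n}.
\]
For $j\in S$, apply Lemma~\ref{lem:chaos} with $r=\log(s/\alpha)$ and $c=-\bar V_{j*}/\|\bar V_{j*}\|$. Outside an event of probability at most $\alpha$,
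\[
\|y_{j*}\|\ge(1-C\eta)\pi_j-(1+C\eta)\sigma\sqrt{\frac{2\log(s/\alpha)}n}-C\eta\sqrt{\frac\ell n}\qquad\text{for all }j\in S.
\]
When $\eta/\epsilon$ is small enough, the first bound is below $(1+\epsilon)\sigma\sqrt{2\ell/n}$, and the assumption on $\theta(\Sigma)$ puts the second above it. Thus $\hS=S$, and so $\hPi_D=\hPi_O$. The total failure probability is at most $K\alpha$ after enlarging $K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\theta=(1-\epsilon)\theta^*$. For each $T\subseteq\{k+1,\ldots,p\}$ of size $s-k$, define
\[
u_T=\sqrt{1-(s-k)\theta^2}\,e_1+\theta\one_T,\qquad
\Sigma_T=bI+(a-b)\Big(u_Tu_T^\top+\sum_{l=2}^ke_le_l^\top\Big).
\]
Since $s\theta^2\to0$, we have $\Sigma_T\in\cM(\theta)$ for large $p$, with support $\{1,\ldots,k\}\cup T$. All the $\Sigma_T$ have the same determinant. Up to a term that does not depend on $T$, the log-likelihood is $\frac n2(b^{-1}-a^{-1})\,u_T^\top\hSigma u_T$. Under the uniform prior on $T$, maximum likelihood minimizes the probability of error. By symmetry, it suffices to fix $T$ and show that some $T'$ has strictly larger likelihood with probability tending to one.

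Write $u=u_T$ and discard the coordinates $2,\ldots,k$, which play no role. The covariance matrix is then $bI+(a-b)uu^\top$. Let $\hat a=u^\top\hSigma u=a+o_P(1)$. Conditioning on the scores $u^\top\xb_t$ gives the representation
\[
\hSigma u=\hat au+\sqrt{\hat ab/n}\,(I-uu^\top)\xi,
\]
where $\xi$ is a standard Gaussian vector. Let $i$ minimize $\xi_i$ over $T$, and let $j$ maximize $\xi_j$ over the $p-s$ indices outside the support. The maximum of $N\ge1$ independent standard normal variables is $\sqrt{2\log N}+O_P(1)$. Since $k$ is fixed and $s\le p/2$,
\[
\sqrt{\hat ab/n}\,(\xi_j-\xi_i)=(1+o_P(1))(a-b)\theta^*.
\]
Let $T'=(T\setminus\{i\})\cup\{j\}$, so that $u_{T'}=u+\theta(e_j-e_i)$. Then
\[
u_{T'}^\top\hSigma u_{T'}-u^\top\hSigma u
=2\theta\Big[\sqrt{\hat ab/n}\,\big(\xi_j-\xi_i+\theta\,u^\top\xi\big)-\hat a\theta\Big]+\theta^2(e_j-e_i)^\top\hSigma(e_j-e_i).
\]
By (T2) and a union bound, $\|W\|_{\max}=o_P(1)$. So the last quadratic form is at least $2b-o_P(1)$, uniformly in $i$ and $j$. The difference is therefore at least
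\[
2\theta\big[(a-b)(\theta^*-\theta)-o_P(\theta^*)\big]=2\theta\theta^*\big[(a-b)\epsilon-o_P(1)\big],
\]
which is positive with probability tending to one. This proves the claim about $\hS$.

For the claim about $\hPi$, note that $\Sigma_T\succ0$. The law of the data on $S$ is then equivalent to a rotation-invariant law, so $(\hPi_O)_{ii}>0$ for all $i\in S$ almost surely. Hence $\hPi=\hPi_O$ implies $\supp(\diag(\hPi))=S$ almost surely, and the first claim applies to this estimator of $S$.\qed

\end{document}
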